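# On approximation of mixture families by exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture family over a polytope $M$ consists of probability measures on a finite set that depend affinely on a point of $M$. An exponential family is sought from which all of them have information divergence at most $\varepsilon$. For a fixed polytope of dimension $k\geqslant1$ with $\mathit{fl}(M)$ flags, the dimension needed in the worst case, over all finite sets and mixture families, is shown to be asymptotic to $\mathit{fl}(M)\,(k!)^{-2}\,[\ln(1/\varepsilon)/(2\pi)]^{2k}$ as $\varepsilon\to0$. For convex exponential families the corresponding order is $\varepsilon^{-k/2}$. No polylogarithmic bound exists when the polytope is replaced by a disc.

*Key words and phrases.* Kullback-Leibler divergence, exponential family, mixture family, flags of a polytope.

## 1. Introduction

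A positive measure $\nu$ on a finite set $Z$ and a subspace $H$ of $\mathbb R^Z$ containing the constants determine the exponential family $\mathcal E_{\nu,H}$. Its members are the probability measures (pm's) proportional to $\nu e^u$, $u\in H$, and its dimension is $\dim H-1$. For a pm $P$ and an exponential family $\mathcal E$, write $D(P\|\mathcal E)$ for the infimum of $D(P\|Q)=\sum_z P(z)\ln[P(z)/Q(z)]$ over $Q\in\mathcal E$.

Let $M\subset\mathbb R^k$, $k\geqslant1$, be a compact convex set with nonempty interior. A *mixture family over* $M$ is an affine map $t\mapsto P_t$ from $M$ to the pm's on a finite set. For example, the mixtures of $k+1$ given pm's form a mixture family over a simplex. Denote by $d_M(\varepsilon)$ the least $d$ such that every mixture family over $M$, on any finite set, admits an exponential family $\mathcal E$ of dimension at most $d$ with

$$D(P_t\|\mathcal E)\leqslant\varepsilon,\qquad t\in M .$$

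Matúš and Ay showed that all local maximizers of $D(\cdot\|\mathcal E)$ have zero divergence from an enlargement of $\mathcal E$ whose dimension is bounded independently of $Z$ [9, Proposition 3]. Mixtures cannot be captured in this way. By [9, Lemma 1], the smallest convex exponential family through two positive pm's $P,Q$ has dimension $n-1$, where $n$ is the number of values of $Q/P$. The Vandermonde argument behind that lemma gives the same lower bound for any exponential family containing the segment from $P$ to $Q$. Indeed, the derivatives of $\ln[(1-t)P+tQ]$ at $t=0$ are nonzero multiples of the powers of $Q/P-1$.

This note determines how much of that obstruction remains when a divergence $\varepsilon$ is tolerated. Let $M$ be a polytope. Convex exponential families then need dimension of the order $\varepsilon^{-k/2}$, see Proposition 1 of Section 2. The main result, Proposition 2 of Section 3, states that without convexity

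$$d_M(\varepsilon)\;\sim\;\frac{\mathit{fl}(M)}{(k!)^2}\left(\frac{\ln(1/\varepsilon)}{2\pi}\right)^{2k},\qquad\varepsilon\to0, \tag{1}$$

where $\mathit{fl}(M)$ is the number of flags of $M$. The exponential families are constructed in Section 4. Section 5 presents mixture families, depending on $\varepsilon$, which show that neither the exponent nor the constant can be lowered.

The closest earlier work is of two kinds. Rauh [11] approximated the set of all pm's on $Z$, and found convex families to be optimal in dimension $d$ whenever $d+1$ divides $|Z|$. Tal [12] and Kartowsky and Tal [7] determined the order of the mutual information lost by merging the outputs of a channel; Proposition 1 is a variant of their power law and is included for comparison. Related problems are the approximation of mixtures by finite sets of pm's [4], of smooth densities by exponential families [2], and of exponential families by mixtures [1].

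Rates that are exponential in a root of the dimension are familiar from rational approximation [10] and from structured matrices [3]. The idea of counting dimensions by a volume in position and frequency comes from [8, 5]. The factor $\mathit{fl}(M)/(k!)^2$ occurs in the volume growth of Funk geometry [6, Theorem 1.2], and the decomposition into flag simplices used below follows [13, 6].

## 2. Convex exponential families

Except in Example 1, $M$ is a polytope of dimension $k\geqslant1$ with $N$ vertices, and implied constants may depend on $M$. Let $v_F$ be the average of the vertices of a nonempty face $F$. An affine function $g$ that is nonnegative on $M$ satisfies

$$\max\nolimits_F g\leqslant N\,g(v_F). \tag{2}$$

In the proofs of upper bounds the reference measure is $\mu=P_{v_M}$. By (2), $P_t\leqslant N\mu$ for $t\in M$. The points where $\mu$ vanishes can be accommodated by adding their indicator to $H$, which costs one dimension and preserves convexity. Hence $\mu$ is assumed to be positive. If $P=p\mu$ and $\ln q\in H$, then $\ln s\leqslant s-1$, applied to the normalizing constant of $q\mu$, gives

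$$D(P\|\mathcal E_{\mu,H})\leqslant\sum_{z\in Z}\mu(z)\Big[p(z)\ln\frac{p(z)}{q(z)}-p(z)+q(z)\Big]. \tag{3}$$

According to [9, Proposition 1], every convex exponential family consists of the combinations $\sum_A s_AR_A$ with positive $s_A$ of sum one. Here $A$ runs through the blocks of a partition of $Z$, and $R_A$ is a fixed pm with support $A$. Let $c_M(\varepsilon)$ be defined like $d_M(\varepsilon)$, with convex exponential families only.

**Proposition 1.** *For a polytope $M$ of dimension $k\geqslant1$, the product $\varepsilon^{k/2}c_M(\varepsilon)$ stays between two positive constants as $\varepsilon\to0$.*

*Proof.* Put $g_z(t)=P_t(z)/\mu(z)$ and $h=\sqrt{\varepsilon/12}$. Partition $Z$ according to the integer parts of $\sqrt{g_z(v)}/h$ at all vertices $v$. The affine functions with value one at $v_M$ form an affine space of dimension $k$. The block of $z$ is determined by the position of $g_z$ relative to $O(1/h)$ hyperplanes in this space, so there are $O(h^{-k})$ blocks. Let $H$ be spanned by their indicators. Then $\mathcal E_{\mu,H}$ is convex.

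Write $t\in M$ as a convex combination of vertices and let $p(z)=g_z(t)$. By Minkowski's inequality, $\sqrt p$ varies by at most $h$ on each block. Define $\sqrt q=h+\max_A\sqrt p$ on the block $A$. For $0\leqslant s\leqslant1$,

$$2s^2\ln s-s^2+1\leqslant(1-s)^2(1+2s)\leqslant3(1-s)^2 .$$

Thus the bracket in (3) is at most $3(\sqrt q-\sqrt p)^2\leqslant12h^2=\varepsilon$.

For the lower bound, assume that $0$ is interior to $M$. Let $\mu$ be uniform on $Z=[-1,1]^k\cap n^{-1}\mathbb Z^k$ with an integer $n\geqslant\varepsilon^{-1/2}$, and let $P_t(z)=\mu(z)(1+\rho\langle t,z\rangle)$. The constant $\rho>0$ is so small that $|\rho\langle t,z\rangle|\leqslant\frac12$ and $M$ contains the multiples $\rho e_j$ of the unit vectors.

Suppose that a convex family with $m$ blocks approximates all $P_t$ within $\varepsilon$. Since $\sum(\sqrt P-\sqrt Q)^2\leqslant D(P\|Q)$, each $\sqrt{P_t}$ is within Euclidean distance $\sqrt\varepsilon$ of the span of the vectors $\sqrt{R_A}$. Let $u,u'$ be the restrictions of $\sqrt{P_0},\sqrt{P_t}$ to $A$. The sine of the angle between lines is a metric and $u'$ is at most twice as long as $u$, so

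$$\operatorname{dist}(u',\mathbb Ru)\leqslant\operatorname{dist}(u',\mathbb R\sqrt{R_A})+2\operatorname{dist}(u,\mathbb R\sqrt{R_A}).$$

Summing the squares over $A$, the mean variance of $\sqrt{1+\rho\langle t,z\rangle}$ within blocks is at most $9\varepsilon$. The choices $t=\rho e_j$ show that the mean squared distance of $z$ from the centroid of its block is $O(\varepsilon)$. Hence half of $Z$ is covered by $m$ balls of radius $O(\sqrt\varepsilon)$. Each ball has $\mu$-measure $O(\varepsilon^{k/2})$, and the bound on $m$ follows. $\square$

## 3. Flags and logarithmic coordinates

A *flag* $\varphi$ of $M$ is a chain of faces $M=F_0\supset F_1\supset\dots\supset F_k$ with $\dim F_j=k-j$. In the sequel

$$L=\ln(1/\varepsilon),\qquad\gamma=(k!)^{-2}(2\pi)^{-2k}.$$

**Proposition 2.** *For every polytope $M$ of dimension $k\geqslant1$, the ratio $d_M(\varepsilon)/L^{2k}$ converges to $\gamma\,\mathit{fl}(M)$ as $\varepsilon\to0$.*

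Both halves of the proof use the following coordinates. A vector $x\in\mathbb R^k$ of positions is given the additional coordinate $x_0=0$. A vector $\xi\in\mathbb R^k$ of frequencies is given $\xi_0=-\xi_1-\dots-\xi_k$. The norms

$$\|x\|=\max_{0\leqslant j\leqslant k}x_j-\min_{0\leqslant j\leqslant k}x_j,\qquad\|\xi\|_*=\tfrac12\sum_{j=0}^k|\xi_j|$$

are dual to each other, and $|x|_\infty\leqslant\|x\|\leqslant2|x|_\infty$. The unit ball of $\|\cdot\|_*$ meets an orthant with $r$ positive coordinates in a product of two simplices, of volume $1/[r!\,(k-r)!]$. Its total volume is therefore $\beta=\binom{2k}{k}/k!$. For $\Delta=\{x\colon0\leqslant x_1\leqslant\dots\leqslant x_k\leqslant1\}$ this gives

$$\int_\Delta\beta\Big(\frac{1-x_k}{4\pi^2}\Big)^kdx=\frac{\beta}{(2\pi)^{2k}}\,\frac{k!}{(2k)!}=\gamma . \tag{4}$$

Let $K(u)=\ln\sum_{j=0}^ke^{u_j}$, where $u_0=0$. For a flag $\varphi$, write $v_j=v_{F_j}$ and

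$$t^\varphi(y)=\sum_{j=0}^ke^{y_j-K(y)}\,v_j,\qquad y\in\mathbb R^k .$$

These points fill the interior of the simplex with vertices $v_0,\dots,v_k$. As $\varphi$ varies, the simplices form the barycentric subdivision of $M$. If $g$ is affine, positive on $M$ and $g(v_M)=1$, let $x^\varphi(g)$ have the coordinates $-\ln g(v_j)$. Then

$$\ln g(t^\varphi(y))=K(y-x^\varphi(g))-K(y). \tag{5}$$

The next lemma will separate the contributions of different flags.

**Lemma 1.** *There is a constant $C$ with the following property. Let $\varphi$ be a flag and $x_j-x_{j-1}\geqslant C$ for $1\leqslant j\leqslant k$. The affine function given by $g(v_j)=e^{-x_j}$, $0\leqslant j\leqslant k$, is positive on $M$. For every flag $\psi\neq\varphi$, the vector $x'=x^\psi(g)$ satisfies $|x'_l-x'_{l-1}|\leqslant C$ for some $1\leqslant l\leqslant k$.*

*Proof.* For a nonempty face $G$, let $j=j(G)$ be the largest index with $G\subseteq F_j$. Then $v_G$ is an affine combination $\sum_{l\geqslant j}\lambda_lv_l$. Here $\lambda_j>0$. This is trivial for $j=k$. Otherwise it holds because $v_G$ and $v_j$ both lie in $F_j$ outside its facet $F_{j+1}$.

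If $C$ is large, then $e^{x_j}g(v_G)$ lies between $\lambda_j/2$ and $2\lambda_j$. As there are finitely many faces and flags,

$$B^{-1}\leqslant e^{x_{j(G)}}g(v_G)\leqslant B$$

with $B$ depending only on $M$. In particular, $g$ is positive at all vertices.

Let $\psi$ consist of $G_0\supset\dots\supset G_k$. The sequence $j(G_l)$ is nondecreasing in $\{0,\dots,k\}$. If it increases strictly, then $G_l\subseteq F_l$ for all $l$, and $\psi=\varphi$. Hence $j(G_{l-1})=j(G_l)$ for some $l$, and $|x'_l-x'_{l-1}|\leqslant2\ln B$. It suffices to take also $C\geqslant2\ln B$. $\square$

## 4. Constructing exponential families

By (5), translates of $K$ are to be approximated from a single linear space. Less accuracy is needed where the density is small. Let $X$ be the set of points within $|\cdot|_\infty$-distance $\ln N$ of $L\Delta$.

**Lemma 2.** *For large $L$ there is a space $S$ of real functions on $X$, of dimension at most $(\gamma+o(1))L^{2k}$, such that to each $y\in\mathbb R^k$ there exists $h\in S$ with*

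$$e^{K(y-x)-K(y)}\,\big[K(y-x)-h(x)\big]^2\leqslant e^{-L},\qquad x\in X. \tag{6}$$

*Proof.* Let $\ell=\lceil\sqrt L\,\rceil$. Tile $\mathbb R^k$ by half-open cubes of side $\ell$ and keep those that meet $X$. The space $S$ will be a direct sum over these cubes, so $h$ can be chosen on each of them separately. Consider the cube with centre $a$. Its points satisfy $\|x-a\|\leqslant\ell$, and $-O(\ell)\leqslant a_k\leqslant L+O(\ell)$. Two spaces are assigned to it, one for each of the following cases.

*Case $\|y-a\|>2\ell$.* Subdivide the cube into small cubes of side $1/10$. For a small cube with centre $b$, the numbers $p_l=e^{y_l-b_l-K(y-b)}$, $0\leqslant l\leqslant k$, sum to one. Since $\|y-b\|>\ell$, some $p_j$ is at most $e^{-\ell}$. Choose $r\neq j$ and put

$$s_l(x)=e^{(b_l-x_l)-(b_r-x_r)}-1 .$$

On the small cube $s_r=0$, $|s_l|\leqslant\frac14$ and

$$K(y-x)=K(y-b)+b_r-x_r+\ln(1+\alpha+\alpha'),$$

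where $\alpha=\sum_{l\neq j}p_ls_l$ and $\alpha'=p_js_j$. Expand the logarithm into the terms $\pm\frac1n\binom nm\alpha^{n-m}\alpha'^{\,m}$ and discard those with $n>L$ or $m>L/\ell$. As $|\alpha|\leqslant\frac14$ and $|\alpha'|\leqslant\frac14e^{-\ell}$, the error is at most $2\cdot2^{-L}+e^{-L}$. The first factor in (6) is at most $\max_le^{-x_l}\leqslant N$ on $X$. Thus (6) holds for large $L$.

The approximant is an affine function plus a polynomial in the $k$ functions $s_l$, $l\neq r$. It has degree at most $L$ in each of them and at most $L/\ell$ in $s_j$. Allowing all pairs $j,r$, such functions span a space of dimension $O(L^k/\ell)$ that does not depend on $y$. There are $O(L^k)$ small cubes altogether, so this case contributes $o(L^{2k})$ dimensions.

*Case $\|y-a\|\leqslant2\ell$.* On the cube $K(y-x)=O(\ell)$, while $K(y)\geqslant y_k\geqslant a_k-2\ell$. Hence

$$e^{K(y-x)-K(y)}\leqslant e^{-a_k+O(\ell)}. \tag{7}$$

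Put $T=\ell+2L^{1/3}$. Let $\chi$ be the indicator of the cube with centre $a$ and side $T$, convolved with the centred Gaussian density of covariance $\ell^{-1}I$. The translates of $\chi$ by $T\mathbb Z^k$ sum to one. Define the periodic function

$$\tilde K(x)=\sum_{n\in\mathbb Z^k}\chi(x+Tn)\,K(y-x-Tn).$$

If $x$ is in the original cube and $n\neq0$, then $x+Tn$ has $|\cdot|_\infty$-distance at least $L^{1/3}|n|_\infty$ from the larger cube. Consequently $\chi(x+Tn)\leqslant\exp(-L^{7/6}|n|_\infty^2/2)$. Since $K$ is Lipschitz,

$$\tilde K(x)=K(y-x)+O(e^{-L}) \tag{8}$$

on the original cube. The Fourier coefficients of $\tilde K$ are

$$c_\xi=T^{-k}\int_{\mathbb R^k}\chi(x)\,K(y-x)\,e^{-\mathrm i\langle\xi,x\rangle}dx,\qquad\xi\in\tfrac{2\pi}T\,\mathbb Z^k .$$

For complex $u$ with $\|\operatorname{Im}u\|\leqslant\theta<\pi$, the numbers $e^{u_0},\dots,e^{u_k}$ lie in a sector of opening $\theta$ containing the positive axis. So does their sum, whose modulus is at least $\cos(\theta/2)\,e^{K(\operatorname{Re}u)}$. Thus $K$ is holomorphic for $\|\operatorname{Im}u\|<\pi$. With $\theta=\pi-1/L$, it satisfies $|K(u)|\leqslant K(\operatorname{Re}u)+O(\ln L)$ for $\|\operatorname{Im}u\|\leqslant\theta$. The function $\chi$ is entire, and $|\chi(x+\mathrm iv)|\leqslant e^{\ell\langle v,v\rangle/2}\chi(x)$.

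Move the integration to $\mathbb R^k+\mathrm iv$, where $\|v\|=\theta$ and $\langle\xi,v\rangle=-\theta\|\xi\|_*$. This gives

$$|c_\xi|\leqslant e^{-\theta\|\xi\|_*+O(\ell)} .$$

Let $h$ be the part of the Fourier series of $\tilde K$ with

$$\|\xi\|_*\leqslant R_a=\frac{L-a_k}{2\pi}+L^{2/3}.$$

For large $L$ one has $0<R_a\leqslant L$. Summation of the remaining coefficients yields

$$|\tilde K-h|\leqslant\exp\big[-\tfrac12(L-a_k)-\pi L^{2/3}+O(\ell)\big].$$

Together with (7) and (8), this implies (6).

The real trigonometric polynomials with the retained frequencies form a space of dimension at most $\beta\,[T(R_a+1)/(2\pi)]^k$. Since $T/\ell\to1$, the sum of these dimensions over all cubes, divided by $L^{2k}$, is at most

$$(1+o(1))\sum_a\Big(\frac\ell L\Big)^k\beta\Big(\frac{1-a_k/L+o(1)}{4\pi^2}\Big)^k .$$

This is a Riemann sum converging to the integral (4). $\square$

*Proof of the upper bound in Proposition 2.* Given a mixture family, let

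$$g_z(t)=(1-\varepsilon)P_t(z)/\mu(z)+\varepsilon .$$

For any flag $\varphi$, the vector $x=x^\varphi(g_z)$ has $x_j\leqslant L$. By (2), also $x_j\geqslant x_l-\ln N$ for $0\leqslant l\leqslant j$. Thus $x$ is within $\ln N$ of the point of $L\Delta$ with the coordinates $\max_{0\leqslant l\leqslant j}x_l$, and so $x\in X$.

Let $H$ be spanned by the constants and the functions $z\mapsto h(x^\varphi(g_z))$, for all $h\in S$ and all flags $\varphi$. Its dimension is at most $(\gamma\,\mathit{fl}(M)+o(1))L^{2k}$, uniformly in the mixture family.

For $t\in M$ choose $t'=t^\varphi(y)$ so close to $t$ that $|P_{t'}-P_t|\leqslant\varepsilon\mu$. Put $p=P_t/\mu$ and $w(z)=g_z(t')$. Then $w\geqslant\varepsilon$ and $|p-w|\leqslant N\varepsilon\leqslant N\sqrt{\varepsilon w}$. By (5) and Lemma 2, there is $q$ with $\ln q\in H$ and

$$|\ln q-\ln w|\leqslant\sqrt{\varepsilon/w}\leqslant1 .$$

Hence $q\geqslant w/e$ and $|q-w|\leqslant2\sqrt{\varepsilon w}$. The bracket in (3) does not exceed $(p-q)^2/q$, and therefore

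$$D(P_t\|\mathcal E_{\mu,H})\leqslant e\,(N+2)^2\varepsilon .$$

Division of $\varepsilon$ by the constant $e(N+2)^2$ does not affect the asymptotics of $L^{2k}$. $\square$

## 5. Mixtures that require large dimension

Two elementary facts are needed. For positive pm's $P,Q$ and $\delta=\ln(P/Q)$,

$$D(P\|Q)=\sum_zP(z)\big[e^{-\delta(z)}-1+\delta(z)\big]\geqslant\tfrac13\sum_zP(z)\min\{\delta(z)^2,|\delta(z)|\}. \tag{9}$$

If each of $m$ orthonormal vectors has squared distance at most $\eta$ from a subspace $V$, then the trace of the orthogonal projection onto $V$ gives

$$\dim V\geqslant(1-\eta)\,m. \tag{10}$$

Nearly orthonormal vectors will be obtained by superposing logarithms of mixtures. Let $\omega$ be the indicator of $[0,1)^k$ convolved with the centred Gaussian density of covariance $\sigma^2I$, $\sigma>0$.

**Lemma 3.** *To every $\xi\in\mathbb R^k$ there exists a continuous complex function $f_\xi$ such that*

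$$\omega(x)\,e^{\mathrm i\langle\xi,x\rangle}=\int_{\mathbb R^k}K(y-x)\,f_\xi(y)\,dy,\qquad x\in\mathbb R^k,$$

*and $|f_\xi(y)|\leqslant A\,(1+\|\xi\|_*)^A\,e^{\pi\|\xi\|_*-2\|y\|}$, where $A$ depends only on $k$ and $\sigma$.*

*Proof.* Let $\mathcal D=(\partial_1+\dots+\partial_k)\,\partial_1\cdots\partial_k$. Differentiation gives $\mathcal DK=(-1)^{k-1}\kappa$, where

$$\kappa(u)=k!\prod_{j=0}^ke^{u_j-K(u)} .$$

The substitution $p_j=e^{u_j-K(u)}$ has Jacobian $p_0\cdots p_k$ and leads to Dirichlet's integral. Thus

$$\int_{\mathbb R^k}\kappa(u)\,e^{\mathrm i\langle\zeta,u\rangle}du=\prod_{j=0}^k\Gamma(1+\mathrm i\zeta_j)=:G(\zeta),\qquad\zeta\in\mathbb R^k .$$

The function $1/G$ is entire. By Stirling's formula, it is bounded for $\|\operatorname{Im}\zeta\|_*\leqslant2$ by a polynomial in $\|\operatorname{Re}\zeta\|_*$ times $e^{\pi\|\operatorname{Re}\zeta\|_*}$.

Write $\omega(x)=\int\hat\omega(\zeta)e^{\mathrm i\langle\zeta,x\rangle}d\zeta$. The function $\hat\omega$ is entire and is $O(e^{-\sigma^2|\operatorname{Re}\zeta|^2/2})$ in the same tube. Put

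$$h(y)=\int_{\mathbb R^k}\frac{\hat\omega(\zeta-\xi)}{G(\zeta)}\,e^{\mathrm i\langle\zeta,y\rangle}d\zeta,\qquad f_\xi=\mathcal Dh .$$

A derivative of $h$ is given by the same integral with an additional polynomial factor. Move the integration to $\mathbb R^k+\mathrm iv$, where $\|v\|_*=2$ and $\langle v,y\rangle=2\|y\|$, and use $\|\operatorname{Re}\zeta\|_*\leqslant\|\xi\|_*+\|\operatorname{Re}\zeta-\xi\|_*$. This proves a bound of the asserted form for $h$ and its derivatives up to order $k+1$, and hence for $f_\xi$.

The function $K$ and its derivatives grow at most linearly. Integration by parts and Fubini's theorem now give

$$\int K(y-x)f_\xi(y)\,dy=\int\kappa(y-x)h(y)\,dy=\int\hat\omega(\zeta-\xi)\,e^{\mathrm i\langle\zeta,x\rangle}d\zeta=\omega(x)\,e^{\mathrm i\langle\xi,x\rangle}.\quad\square$$

*Proof of the lower bound in Proposition 2.* Fix $0<\eta<1$. Choose $\sigma$ so that the squared $L^2$-distance of $\omega$ from the indicator of $[0,1)^k$ is less than $\eta$. Implied constants may now depend on $\eta$ as well.

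Let $n=\lceil L\rceil$ and $U=\{0,\frac1n,\dots,\frac{n-1}n\}^k$. Let $W$ consist of those $a\in\mathbb Z^k$ for which $a_k\leqslant L$ and $a_j-a_{j-1}\geqslant\sqrt L$, $1\leqslant j\leqslant k$. Denote by $Y$ the set of triples $z=(\varphi,a,b)$ of a flag, $a\in W$ and $b\in U$. Then $|Y|=O(L^{2k})$.

For large $L$, Lemma 1 assigns to $z$ an affine function $g_z$, positive on $M$, with $g_z(v_M)=1$ and $x^\varphi(g_z)=a+b$. By (2), $g_z\leqslant N$ on $M$. Let $Z$ consist of $Y$ and one more point, and set

$$P_t(z)=\frac{g_z(t)}{2N|Y|},\qquad z\in Y .$$

The remaining mass is put on the additional point. This is a mixture family of positive pm's over $M$.

Suppose that $\mathcal E_{\nu,H}$ has dimension $d$ and $D(P_t\|\mathcal E_{\nu,H})\leqslant\varepsilon$ for all $t\in M$. Let $V\subseteq\mathbb C^Y$ be spanned by the restrictions of $H$ and of $\ln\nu$. Then $\dim V\leqslant d+2$, and $V$ contains the restriction of $\ln Q$ for every $Q\in\mathcal E_{\nu,H}$.

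For $t=t^\varphi(y)$, identity (5) gives $g_z(t)\geqslant e^{-K(y)}\geqslant e^{-\|y\|}/(k+1)$ for all $z\in Y$. Take $Q\in\mathcal E_{\nu,H}$ with $D(P_t\|Q)\leqslant2\varepsilon$ and apply (9). It follows that the vector

$$\big(K(y-x^\varphi(g_z))\big)_{z\in Y}$$

is within $O(L^{2k})\max\{s,\sqrt s\}$ of $V$ in the maximum norm, where $s=e^{\|y\|-L}$. When $y$ is replaced by $a+y$ with $a\in W$, the relation $\|a\|=a_k\leqslant L$ bounds this distance by

$$O(L^{2k})\;e^{(a_k-L)/2+\|y\|}. \tag{11}$$

Let $J$ be the set of triples $\iota=(\varphi,a,m)$ of a flag, $a\in W$ and $m\in\mathbb Z^k$ such that

$$a_k+4\pi^2\|m\|_*\leqslant(1-\eta)L .$$

The conditions on the gaps of $a$ exclude only $o(L^{2k})$ lattice points $(a,m)$ with $a\in L\Delta$. Hence, by (4),

$$|J|=\big(\gamma\,\mathit{fl}(M)+o(1)\big)(1-\eta)^{2k}L^{2k}.$$

For $\iota=(\varphi,a,m)\in J$ define a vector $u_\iota\in\mathbb C^Y$ by

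$$u_\iota(z)=\omega(x^\varphi(g_z)-a)\;e^{2\pi\mathrm i\langle m,\,x^\varphi(g_z)-a\rangle}=\int K(a+y-x^\varphi(g_z))\,f_{2\pi m}(y)\,dy .$$

The distance from $V$ is a seminorm. By (11) and Lemma 3, the distance of $u_\iota$ from $V$ in the maximum norm is therefore at most

$$L^{O(1)}\,e^{(a_k-L)/2+2\pi^2\|m\|_*}\int e^{-\|y\|}dy\;\leqslant\;L^{O(1)}e^{-\eta L/2}. \tag{12}$$

Equip $\mathbb C^Y$ with the scalar product $n^{-k}\sum_zu(z)\overline{u'(z)}$. By (12), the distances of the vectors $u_\iota$ from $V$ tend to zero uniformly also in the corresponding norm. Let $e_\iota$ take the value $e^{2\pi\mathrm i\langle m,b\rangle}$ at $(\varphi,a,b)$, $b\in U$, and vanish elsewhere. Since $|m|_\infty\leqslant\|m\|_*<n/2$, the vectors $e_\iota$, $\iota\in J$, are orthonormal.

It remains to compare $u_\iota$ with $e_\iota$. The points of $Y$ with the flag $\varphi$ contribute to the squared norm of $u_\iota-e_\iota$ at most

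$$n^{-k}\sum_{x\in n^{-1}\mathbb Z^k}\big|\omega(x)-\mathbb 1_{[0,1)^k}(x)\big|^2 .$$

This Riemann sum converges to a number less than $\eta$. If $z$ has another flag, then two consecutive coordinates of $x^\varphi(g_z)$ differ by at most $C$, by Lemma 1. Hence $\|x^\varphi(g_z)-a\|\geqslant\sqrt L-C$. Owing to the Gaussian decay of $\omega$, all such points together contribute $o(1)$, uniformly in $\iota$.

Thus, for large $L$, every $e_\iota$ has squared distance at most $\eta$ from $V$. By (10),

$$d+2\geqslant\big(\gamma\,\mathit{fl}(M)+o(1)\big)(1-\eta)^{2k+1}L^{2k}.$$

Since $\eta$ was arbitrary, (1) is proved. $\square$

A simplex of dimension $k$ has $(k+1)!$ flags, so its constant in Proposition 2 is $(k+1)/[k!\,(2\pi)^{2k}]$. Inverting (1) for $k=1$ gives the approximate counterpart of [9, Lemma 1].

**Corollary 1.** *For any two pm's on a finite set there is an exponential family of dimension at most $d$ from which all their mixtures have divergence at most*

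$$\exp\big[-(\pi\sqrt2-o(1))\sqrt d\,\big],\qquad d\to\infty,$$

*uniformly in the set and the pm's. This uniform assertion fails for every constant larger than $\pi\sqrt2$.*

**Corollary 2.** *Let $M$ be a fixed polytope of dimension $k\geqslant1$. Given an exponential family $\mathcal E$ of dimension $d$ and a mixture family over $M$ on the same finite set, there is an exponential family $\mathcal E^*\supseteq\mathcal E$ of dimension at most $d+(\gamma\,\mathit{fl}(M)+o(1))L^{2k}$ with $D(P_t\|\mathcal E^*)\leqslant\varepsilon$ for all $t\in M$. The term $o(1)$, for $\varepsilon\to0$, is uniform in both families, and no smaller constant has this property.*

*Proof.* Let $\mathcal E=\mathcal E_{\nu,H}$, and let $\mathcal E_{\nu',H'}$ of dimension at most $d_M(\varepsilon)$ approximate the mixture family. Adjoining $H'$ and $\ln(\nu'/\nu)$ to $H$ produces a family of dimension at most $d+d_M(\varepsilon)+1$ that contains both. Optimality follows from Proposition 2 on taking $d=0$. $\square$

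The restriction to polytopes cannot be omitted, even as regards the order of growth.

**Example 1.** Let $M$ be the unit disc and $n=\lfloor(1200\,\varepsilon)^{-1/3}\rfloor\geqslant2$. Let $Z$ consist of the $n$-th roots of unity $z_0,\dots,z_{n-1}$ in cyclic order, and put $P_t(z)=(1-\langle t,z\rangle)/n$. Suppose that $D(P_t\|\mathcal E_{\nu,H})\leqslant\varepsilon$ for all $t\in M$.

For $t=z_j/(1+s)$ with $s=n^{-2}$ or $s=2n^{-2}$,

$$P_t(z_{j+m})=\frac{s+\alpha_m}{n(1+s)}\geqslant\frac1{2n^3},\qquad\alpha_m=1-\cos\frac{2\pi m}n\geqslant\frac{8m^2}{n^2},\qquad|m|\leqslant\frac n2 .$$

By (9), if $D(P_t\|Q)\leqslant2\varepsilon$ then $\ln(P_t/Q)$ has Euclidean norm at most $1/10$. Subtracting the logarithms for the two values of $s$ shows that the vector with the coordinates

$$\ln\frac{2n^{-2}+\alpha_m}{n^{-2}+\alpha_m}\quad\text{at }z_{j+m}$$

is within $1/5$ of $H$. Its coordinate at $z_j$ is $\ln2$. The others lie between $0$ and $1/(8m^2)$, so together they have norm less than $1/5$. Hence every standard unit vector of $\mathbb R^Z$ has squared distance at most $(2/(5\ln2))^2<\frac12$ from $H$. By (10), $\dim H\geqslant n/2$. For the disc, $d_M(\varepsilon)$ therefore grows at least as a constant multiple of $\varepsilon^{-1/3}$, whereas for every fixed polygon it has the order $\ln^4(1/\varepsilon)$.

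## References

[1] Anaya-Izquierdo K., Critchley F., Marriott P. and Vos P.W. (2012) Computational information geometry: theory and practice. arXiv:1209.1988.

[2] Barron A.R. and Sheu C.-H. (1991) Approximation of density functions by sequences of exponential families. *The Annals of Statistics* **19** 1347–1369.

[3] Beckermann B. and Townsend A. (2017) On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* **38** 1227–1248.

[4] Compton S., Lugosi G., Mourtada J., Qian J. and Zhivotovskiy N. (2026) Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

[5] Daubechies I. (1988) Time-frequency localization operators: a geometric phase space approach. *IEEE Transactions IT* **34** 605–612.

[6] Faifman D., Vernicos C. and Walsh C. (2023) Volume growth of Funk geometry and the flags of polytopes. arXiv:2306.09268.

[7] Kartowsky A. and Tal I. (2017) Greedy-merge degrading has optimal power-law. arXiv:1701.02119.

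[8] Landau H.J. and Pollak H.O. (1962) Prolate spheroidal wave functions, Fourier analysis and uncertainty III. *Bell System Technical Journal* **41** 1295–1336.

[9] Matúš F. and Ay N. (2003) On maximization of the information divergence from an exponential family. *Proceedings of WUPES'03*, University of Economics Prague, 199–204.

[10] Newman D.J. (1964) Rational approximation to $|x|$. *Michigan Mathematical Journal* **11** 11–14.

[11] Rauh J. (2013) Optimally approximating exponential families. *Kybernetika* **49** 199–215.

[12] Tal I. (2017) On the construction of polar codes for channels with moderate input alphabet sizes. *IEEE Transactions IT* **63** 1501–1509.

[13] Vernicos C. and Walsh C. (2018) Flag-approximability of convex bodies and volume growth of Hilbert geometries. arXiv:1809.09471.
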